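# Minimax Euclidean Network Trajectories: Long Horizons, Sparse Snapshots, and Anchor Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale Euclidean Network Trajectories (MENT) summarize a dynamic network by low-dimensional curves indexed by time. For $T=O((\log n)^{1/3})$ dense snapshots on $n$ nodes, Ezoe and Hisano estimate these curves with error $O(T^{3/2}\log n/\sqrt n)$. We determine the minimax rate for arbitrary horizons and for sparse snapshots. Let $\alpha$ be the edge density and $\gamma$ the eigengap that defines the trajectory. Under a time-averaged rank condition, once the total degree $n\alpha T$ exceeds a constant, the rate is
$$\sqrt T\,\min\Big\{1,\ \frac{T}{\gamma\sqrt n}+\frac1{n\sqrt\alpha}\Big\}.$$
Below a smaller constant, no estimator is uniformly consistent. The rate and the threshold contain no logarithms, and they apply to both trace and mode-wise trajectories. Our estimator calibrates a crude node embedding and remains optimal when a positive fraction of the nodes have no edges at all. A polynomial-time version attains the same rate when $n\alpha\sqrt T$ exceeds a constant. For dense networks, we also show that the original estimator is rate optimal with no restriction on $T$.

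## 1 Introduction

A long sequence of networks is easier to interpret when each snapshot becomes a point on a curve. The Euclidean mirror [2] builds such a curve by applying classical multidimensional scaling (CMDS) to distances between latent positions. Ezoe and Hisano [1] developed a multiscale version, MENT. They normalize the time-invariant latent positions, called anchors, to be isotropic. This identifies a global trajectory together with one trajectory for each structural mode.

Their estimator modifies unfolded adjacency spectral embedding (UASE) [3]. Their trajectory theorem [1, Theorem 3.2] bounds its error by $O(T^{3/2}\log n/\sqrt n)$, for dense snapshots and $T=O((\log n)^{1/3})$. Observed sequences are often much longer and sparser. For example, the Enron network analyzed in [1] has $T=165$, $n=150$, and fewer than 100 edges in an average snapshot. We ask how accurately the trajectories can be estimated as the horizon grows and the density falls.

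Related work on multilayer networks mostly concerns node-level structure. Arroyo et al. [4] and Zheng and Tang [5] estimate a common subspace and layer-specific score matrices when degrees grow. Lei and Lin [6] and Xie [7] handle sparser layers by debiasing the sum of squared adjacency matrices. For a two-block model, Lei, Zhang and Zhu [8] show that $n\alpha T$ governs community recovery. Under the low-degree conjecture, $n\alpha\sqrt T$ governs efficient recovery up to logarithms. Agterberg [9] obtains corresponding results for common subspaces under subgaussian noise. For a single graph of bounded degree, model parameters can be estimated consistently even though node labels cannot [10, 11]. These works do not give the minimax rate for temporal trajectories.

The argument of [1] passes from accurate node embeddings to accurate distances. At bounded total degree, accurate node embeddings do not exist. We instead construct node measurements that are noisy but *unbiased up to one unknown linear map*. Anchor isotropy determines that map up to an orthogonal matrix, and we estimate it at rate $n^{-1/2}$. We call this step *anchor calibration*. It uses the classical device of multiplying independent replicates to remove measurement error bias [12].

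We prove three results. First, we bound the error of modified UASE for every $T$, which implies and sharpens the theorem of [1]. Second, in our main result, we bound the error of the calibrated estimator at each time point, down to constant total degree. Third, we give lower bounds matching both terms of the rate and the order of the degree threshold.

## 2 Second-Moment Geometry

### 2.1 Setup and generative model

Let $\mathcal T=\{1,\dots,T\}$. The anchor $\chi$ takes values in a set $\mathcal X\subset\mathbb R^d$ whose elements have norm at most $\beta$. The dynamic position is $\phi(t)=B(t)\chi$, where $B(t)$ is symmetric and $x^\top B(t)x'\in[0,1]$ for all $x,x'\in\mathcal X$.

Draw i.i.d. copies $x_1,\dots,x_n$ of $\chi$. Given these, draw independently
$$A_{ij}(t)\sim\mathrm{Bernoulli}(P_{ij}(t)),\qquad P_{ij}(t)=\alpha\,x_i^\top B(t)x_j,\qquad i<j,\ t\in\mathcal T.$$
Each $A(t)$ is symmetric with zero diagonal. The model of [1] has $\alpha=1$, and we allow any $\alpha\in(0,1]$. We treat $d$, $\beta$ and $\alpha$ as known.

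**Assumption 2.1 (Anchor isotropy).** $\mathbb E[\chi\chi^\top]=I_d$.

**Assumption 2.2 (Time-averaged rank).** $T^{-1}\sum_tB(t)^2\succeq\kappa I_d$ for a constant $\kappa>0$.

The first assumption is the normalization of [1]. The second is of the type used in [6]. It holds if the matrices $\mathbb E[\phi(t)\phi(t)^\top]=B(t)^2$ are uniformly invertible, and it also allows every snapshot to be rank deficient. Everything other than $d,\beta,\kappa$ may depend on $n$.

Isotropy gives $\|B\|_F^2=\mathbb E(\chi^\top B\chi')^2$ for any matrix $B$ and an independent copy $\chi'$. Hence
$$\|B(t)\|_F\le1,\qquad\|B(t)-B(s)\|_F\le1.\tag{1}$$

### 2.2 Distances and shared modes

The second-moment operator of $\phi(t)-\phi(s)$ is $M(t,s)=(B(t)-B(s))^2$. Fix a nonempty set $\mathcal S$ of time pairs. Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $\mathcal M=\sum_{(t,s)\in\mathcal S}M(t,s)$, in decreasing order of eigenvalue. The trace and mode-wise distances of [1] are
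$$d_{\rm tr}(t,s)=\|B(t)-B(s)\|_F,\qquad d_k(t,s)=\|(B(t)-B(s))u_k\|.$$

Let $\pi_t$ be the fraction of the $2|\mathcal S|$ endpoints of pairs in $\mathcal S$ that equal $t$. The *imbalance* of $\mathcal S$ is $b=T\sum_t\pi_t^2\in[1,T]$. The two choices recommended in [1], adjacent pairs and all pairs $t<s$, have $b\le2$.

### 2.3 Euclidean temporal trajectories

A subscript $\circ$ denotes centering in time, so $B_\circ(t)=B(t)-T^{-1}\sum_sB(s)$. Put
$$z_{\rm tr}(t)=\operatorname{vec}B_\circ(t),\qquad z_k(t)=B_\circ(t)u_k.$$
For $\rho\in\{\mathrm{tr},1,\dots,d\}$, these centered vectors realize the distance $d_\rho$. The CMDS Gram matrix is therefore $E_\rho=[z_\rho(t)^\top z_\rho(s)]_{t,s}$, which has the same nonzero eigenvalues as $\Gamma_\rho=\sum_tz_\rho(t)z_\rho(t)^\top$. The $c$-dimensional CMDS trajectory is
$$\psi_\rho(t)=Q_\rho^\top z_\rho(t),$$
where $Q_\rho$ contains the top $c$ eigenvectors of $\Gamma_\rho$.

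**Assumption 2.3 (Eigengaps).** $\lambda_c(E_\rho)-\lambda_{c+1}(E_\rho)\ge\gamma>0$. If $\rho=k$, then also $\lambda_j(\mathcal M)-\lambda_{j+1}(\mathcal M)\ge\delta$ for all $j\le k$, where $0<\delta\le|\mathcal S|$ and $\lambda_{d+1}(\mathcal M)=-\infty$.

By (1), $\|\psi_\rho(t)\|\le\|z_\rho(t)\|\le1$ and $\gamma\le\lambda_c(E_\rho)\le T$. We use the loss of [1],
$$\operatorname{err}(\hat\psi)=\min_{R\in\mathbb O(c)}\Big(\sum_{t=1}^T\|\hat\psi(t)-R\psi_\rho(t)\|^2\Big)^{1/2}.$$
The zero estimator has loss at most $\sqrt T$.

## 3 Estimation and Optimality

### 3.1 Modified UASE over arbitrary horizons

Let $\hat U\hat\Sigma\hat V^\top$ be the rank-$d$ truncated SVD of $[A(1)\mid\cdots\mid A(T)]$. Modified UASE [1] sets
$$\hat Y(t)=n^{-1/2}\hat V(t)\hat\Sigma=n^{-1/2}A(t)\hat U,\qquad\hat M(t,s)=n^{-1}(\hat Y(t)-\hat Y(s))^\top(\hat Y(t)-\hat Y(s)).$$
Its modes $\hat u_k$ are the ordered eigenvectors of $\sum_{\mathcal S}\hat M(t,s)$. Its trajectory $\hat\psi^{\rm U}_\rho$ is obtained by CMDS from the squared distances $\operatorname{tr}\hat M(t,s)$ or $\hat u_k^\top\hat M(t,s)\hat u_k$.

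**Theorem 3.1 (Modified UASE for every horizon).** *Let $\alpha=1$ and $n\ge d$, and let Assumptions 2.1 and 2.3 hold. Put $\bar\omega_{\rm tr}=1$ and $\bar\omega_k=\sqrt b\,|\mathcal S|/\delta$. There is $C=C(d,\beta)$ such that, for every $T$ and every $r\ge2$,*
$$\big(\mathbb E\operatorname{err}(\hat\psi^{\rm U}_\rho)^r\big)^{1/r}\le C\,\bar\omega_\rho\,\frac{\lambda_c(E_\rho)}{\gamma}\sqrt{\frac{rT}{n}}.$$

The proof is in Appendix B. The hypotheses of [1, Theorem 3.2] are that $\gamma$ is constant, $|\mathcal S|/\delta=O(1)$ and $T=O((\log n)^{1/3})$. Under them, Markov's inequality with $r=a\log n$ gives error $O(T^{3/2}(\log n)^{2/3}/\sqrt n)$ with probability $1-n^{-a}$, for each $a>0$. Theorem 3.1 thus implies that result.

When the gap is comparable to $\lambda_c(E_\rho)$ and $\bar\omega_\rho=O(1)$, the root mean square error is $O(\sqrt{T/n})$ for every $T$. This is smaller than the bound of [1] by a factor $T\log n$.

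Modified UASE can fail on sparse networks. Take $\chi=1$, $T=2$, $B(1)=1$ and $B(2)=0$. After division by $\alpha$, it estimates $d_{\rm tr}(1,2)=1$ by $\|A(1)\|/(n\alpha)$. If $n\alpha$ is any fixed constant, this diverges in probability, because $\|A(1)\|^2$ is at least the maximum degree.

### 3.2 Anchor calibration and trajectory estimation

Choose disjoint node sets $\mathcal V_0,\dots,\mathcal V_5$ of size $m=\lfloor n/6\rfloor$. Let $A^{aa'}(t)$ be the block of $A(t)$ with rows in $\mathcal V_a$ and columns in $\mathcal V_{a'}$. Write $\operatorname{clip}_r$ for projection onto the Euclidean or Frobenius ball of radius $r$, and $\operatorname{sym}H=(H+H^\top)/2$.

**Pilot.** Compute a matrix $\hat\Theta$ in one of two ways.

- *Least squares.* Take the matrix nearest in Frobenius norm to $\alpha^{-1}[A^{10}(1)\mid\cdots\mid A^{10}(T)]$ among those of the form $[X'B'(1)X''^\top\mid\cdots\mid X'B'(T)X''^\top]$. Here the rows of $X',X''\in\mathbb R^{m\times d}$ have norm at most $\beta$, and $\|B'(t)\|_F\le1$.
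- *Convex.* Let $\mathcal C$ be the set of $m\times m$ matrices $[\langle v_i,v_j'\rangle]$ formed from vectors of norm at most one. Minimize $\|\Xi-\hat\Theta\|_F^2$ over $\hat\Theta\in\mathcal C$, to additive accuracy one, where
$$\Xi=(\alpha^2mT)^{-1}\sum_tA^{10}(t)A^{20}(t)^\top.$$

The convex pilot is a semidefinite program, solvable in polynomial time. It combines the two-step paths of [6] with the max-norm [14], and its analysis follows the use of Grothendieck's inequality in [13].

Let $\tilde U$ contain the top $d$ left singular vectors of $\hat\Theta$. For $j\in\mathcal V_1$, put $f_j=\operatorname{clip}_1(\sqrt m\,\tilde U_{j:}^\top/(2\beta))$.

**Anchor measurements.** Put $\tau=m\alpha T$ and define weights by
$$H(t)=\operatorname{clip}_{\beta^2}\Big(\frac1{\alpha m^2}\sum_{i,j\in\mathcal V_1}A_{ij}(t)f_if_j^\top\Big),\qquad w_j(t)=H(t)f_j.$$
For $i\in\mathcal V_3\cup\mathcal V_4\cup\mathcal V_5$, let
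$$\xi_i=\frac1\tau\sum_t\sum_{j\in\mathcal V_1}A_{ij}(t)w_j(t),\qquad g_i=\xi_i\xi_i^\top-\frac1{\tau^2}\sum_t\sum_{j\in\mathcal V_1}A_{ij}(t)w_j(t)w_j(t)^\top.$$

**Calibration.** Let $\hat G=m^{-1}\sum_{i\in\mathcal V_3}g_i$. For $a=4,5$, define
$$\hat B_a(t)=\hat G^{-1/2}\Big(\frac1{\alpha m^2}\sum_{i\in\mathcal V_3}\sum_{j\in\mathcal V_a}A_{ij}(t)\,\xi_i\xi_j^\top\Big)\hat G^{-1/2}.$$

**Trajectories.** Let $\hat u_k$ now be the $k$th eigenvector of
$$\hat{\mathcal M}=\operatorname{sym}\sum_{(t,s)\in\mathcal S}(\hat B_4(t)-\hat B_4(s))^\top(\hat B_5(t)-\hat B_5(s)).$$
Put $\hat z_{{\rm tr},a}(t)=\operatorname{vec}\hat B_{a\circ}(t)$ and $\hat z_{k,a}(t)=\hat B_{a\circ}(t)\hat u_k$. Let $\hat Q_\rho$ contain the top $c$ eigenvectors of $\hat\Gamma_\rho=\operatorname{sym}\sum_t\hat z_{\rho,4}(t)\hat z_{\rho,5}(t)^\top$. The calibrated estimator is
$$\hat\psi_\rho(t)=\operatorname{clip}_1\big(\hat Q_\rho^\top\hat z_{\rho,4}(t)\big).$$
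If $m<d$ or $\hat G$ is not positive definite, set $\hat\psi_\rho=0$. The procedure does not use $\kappa$, $\gamma$ or $\delta$.

**Theorem 3.2 (Trajectory recovery at constant total degree).** *Let Assumptions 2.1–2.3 hold, and put*
$$\omega_{\rm tr}=1,\qquad\omega_k=\frac{|\mathcal S|}{\delta}\Big(1+\frac b{n\alpha T}\Big)^{1/2}.$$
*There is $C=C(d,\beta,\kappa)$ with the following property. Suppose that either*

*(a) $n\alpha T\ge C$ and the least squares pilot is used, or*

*(b) $n\alpha\sqrt T\ge C$ and the convex pilot is used.*

*Then there is a random $R\in\mathbb O(c)$, common to all times, such that*
$$\max_{t\in\mathcal T}\mathbb E\|\hat\psi_\rho(t)-R\psi_\rho(t)\|^2\le C\min\Big\{1,\ \frac{\omega_\rho^2T^2}{\gamma^2n}+\frac1{n^2\alpha}\Big\}.$$
*In particular, $\mathbb E\operatorname{err}(\hat\psi_\rho)^2$ is at most $T$ times the right-hand side.*

The proof is in Appendix C. The first term comes from sampling the nodes. The second is the reciprocal of the order of the number of edges in one snapshot. If $|\mathcal S|/\delta=O(1)$ as in [1], then $\omega_k=O(1)$ for adjacent pairs and all pairs, and for every $\mathcal S$ when $n\alpha\ge1$.

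Suppose $\omega_\rho=O(1)$ and $\gamma\asymp T$, the natural scale when the snapshots sample a fixed curve. Each point of the trajectory is then recovered with error $n^{-1/2}+(n\sqrt\alpha)^{-1}$. Thus snapshots whose average degree is a large constant give the same order of accuracy as dense ones. This holds even for bounded $n\alpha T$, where each node is isolated in all snapshots with probability bounded away from zero.

### 3.3 Minimax lower bounds

Let $\mathfrak R=\inf_{\hat\psi}\sup\mathbb E\operatorname{err}(\hat\psi)^2$, where the supremum is over all models satisfying Assumptions 2.1–2.3 with the given parameters.

**Theorem 3.3 (Optimality of the rate and threshold).** *Fix $c\ge1$ and $\rho$. Let $k=\rho$ for a mode and $k=1$ for the trace. Suppose $d\ge c+k+2$, $\beta\ge2\sqrt d$ and $T\ge2(c+2)$, and let $\mathcal S$ consist of the adjacent pairs or of all pairs. There is $\varepsilon_0=\varepsilon_0(d)>0$ such that, whenever $\kappa\le\varepsilon_0$, $\gamma\le\varepsilon_0T$ and $\delta\le\varepsilon_0|\mathcal S|$,*
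$$\mathfrak R\ge\varepsilon_0T\min\Big\{1,\ \frac{T^2}{\gamma^2n}+\frac1{n^2\alpha}\Big\}\qquad\text{for all }n\ge2,\ \alpha\in(0,1].$$
*If also $n\alpha T\le\varepsilon_0$, then $\mathfrak R\ge\varepsilon_0T$.*

The proof is in Appendix D. Under these hypotheses, with $\kappa$ and $\delta/|\mathcal S|$ fixed, Theorems 3.2 and 3.3 give
$$\sqrt{\mathfrak R}\asymp\begin{cases}\sqrt T,&n\alpha T\le\varepsilon_0,\\[2pt]\sqrt T\min\Big\{1,\ \dfrac T{\gamma\sqrt n}+\dfrac1{n\sqrt\alpha}\Big\},&n\alpha T\ge C.\end{cases}$$
A constant-factor increase in total degree therefore takes the risk from the trivial order to the optimal one. The power $T^{3/2}$ in [1] is necessary when $\gamma$ is constant and $T\lesssim\sqrt n$, and it falls to $T^{1/2}$ when $\gamma\asymp T$. For $\alpha=1$, Theorem 3.1 matches the lower bound whenever that bound is below the trivial order.

## 4 Conclusion

MENT trajectories can be estimated at the minimax rate over any horizon and down to constant total degree, without consistent node embeddings. Two questions remain open. We locate the degree threshold only up to constant factors. We also have no polynomial-time estimator when $n\alpha T$ is large but $n\alpha\sqrt T$ is small, a range in which [8] gives evidence of a computational barrier for community detection.

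## A Appendix Guide and Notation

Appendices B, C and D prove Theorems 3.1, 3.2 and 3.3, and can be read independently. The constant $C$ may change between occurrences. It depends only on the parameters allowed in the theorem being proved.

| Notation | Meaning |
|---|---|
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or operator norm; Frobenius norm |
| $\lambda_j$, $\sigma_j$ | $j$th largest eigenvalue; $j$th largest singular value |
| $\Vert E\Vert_\square$ | Maximum over sign vectors of $\sum E_{ij}y_iy'_j$, or of $\sum E_{ij}(t)y_iy_j'y_t''$ for a three-way array |
| $X_a$, $\Sigma_a$ | Matrix with rows $x_i^\top$, $i\in\mathcal V_a$; $X_a^\top X_a/m$ |
| $\tau$, $\nu$ | $m\alpha T$; $1/(\alpha m^2)$ |

Besides the inequalities of Hoeffding, Bernstein and Pinsker, we use five standard facts.

**(F1)** [15, Theorem 2]. Let $\Gamma,\hat\Gamma$ be symmetric. Suppose a block of $r$ consecutive eigenvalues of $\Gamma$ is separated from the others by at least $g$. The corresponding eigenvector matrices satisfy $\|\hat QR-Q\|_F\le2^{3/2}\sqrt r\,\|\hat\Gamma-\Gamma\|/g$ for some $R\in\mathbb O(r)$.

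**(F2)** [16, Section 4.4]. A symmetric $n\times n$ matrix whose upper-triangular entries are independent, centered and bounded by one has norm at most $C(\sqrt n+s)$ with probability at least $1-4e^{-s^2}$.

**(F3)** Grothendieck's inequality [16, Section 3.5]. For $\Theta\in\mathcal C$, $|\langle E,\Theta\rangle|\le2\|E\|_\square$.

**(F4)** Symmetrization and the finite maximal inequality [17]. For independent bounded variables $Y_e$ and a finite set $\mathcal A$ of coefficient vectors,
$$\mathbb E\max_{a\in\mathcal A}\sum_ea_e(Y_e-\mathbb EY_e)\le2\sqrt{2\log|\mathcal A|}\ \mathbb E\max_{a\in\mathcal A}\Big(\sum_ea_e^2Y_e^2\Big)^{1/2}.$$

**(F5)** The Efron–Stein inequality [17]. If $f$ is a function of independent variables and $f_l$ does not depend on the $l$th variable, then $\operatorname{Var}f\le\sum_l\mathbb E(f-f_l)^2$.

## B Modified UASE over Arbitrary Horizons

We compare point configurations directly, without passing through squared distances.

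### B.1 Deterministic stability of CMDS

The two lemmas below are standard in nature. The second specializes Federer's argument for metric projections [19]; see [20] for related bounds.

**Lemma B.1.** *If $V,V'$ have $c$ orthonormal columns, then*
$$\min_{R\in\mathbb O(c)}\|G'-GR\|_F\le\|G'V'^\top-GV^\top\|_F.$$

*Proof.* The square of the left side is $\|G\|_F^2+\|G'\|_F^2$ minus twice the nuclear norm of $G'^\top G$. On the right side, the nuclear norm is replaced by $\operatorname{tr}(G'^\top GV^\top V')$. This trace is no larger, since $\|V^\top V'\|\le1$. ∎

**Lemma B.2.** *Let $Z_c,Z_c'$ be best rank-$c$ approximations of $Z,Z'$. If $\sigma_c(Z)^2-\sigma_{c+1}(Z)^2\ge\gamma>0$, then*
$$\|Z_c'-Z_c\|_F\le\frac{4\sigma_c(Z)^2}\gamma\|Z'-Z\|_F.$$

*Proof.* Write $\sigma_j=\sigma_j(Z)$, $D=Z_c'-Z_c$ and $Z_\perp=Z-Z_c$. Optimality of $Z_c'$ gives
$$\|D\|_F^2\le2\langle Z'-Z,D\rangle+2\langle Z_\perp,D\rangle.$$
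If $Z_\perp\ne0$, put $s=\sigma_c/\sigma_{c+1}$. Then $Z_c$ is also a best rank-$c$ approximation of $Z_c+sZ_\perp$, so $\|sZ_\perp-D\|_F\ge\|sZ_\perp\|_F$. Expanding gives $2\langle Z_\perp,D\rangle\le(\sigma_{c+1}/\sigma_c)\|D\|_F^2$, which also holds if $Z_\perp=0$. The claim follows from $1-\sigma_{c+1}/\sigma_c\ge\gamma/(2\sigma_c^2)$. ∎

Suppose points $y(t)$ realize $d_\rho$, and $\hat\psi$ is the CMDS trajectory of points $\hat y(t)$ in the same space. The rank-$c$ truncation of a centered configuration has the form $\Psi V^\top$, where $\Psi$ holds its CMDS coordinates and $V$ has orthonormal columns. Since centering is a contraction, the two lemmas give
$$\operatorname{err}(\hat\psi)\le\frac{4\lambda_c(E_\rho)}\gamma\Big(\sum_t\|\hat y(t)-y(t)\|^2\Big)^{1/2}.\tag{2}$$

### B.2 Proof of Theorem 3.1

**Step 1: Embedding error.** Write the full anchor matrix in polar form, $X=\sqrt n\,U\Sigma^{1/2}$, with $U^\top U=I_d$ and $\Sigma=X^\top X/n$. Put $N(t)=A(t)/n-UB(t)U^\top$. Since $\|\Sigma^{1/2}-I\|\le\|\Sigma-I\|$ and $\|\Sigma^{1/2}\|\le\beta$,
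$$\|N(t)\|\le n^{-1}\|A(t)-XB(t)X^\top\|+(1+\beta)\|\Sigma-I\|.$$
Apply (F2) given $X$, noting that the diagonal of $XB(t)X^\top$ has norm at most one. Apply Hoeffding's inequality to the entries of $\Sigma$. Together they bound the $L^r$ norm of $\|N(t)\|$ by $C\sqrt{r/n}$.

The unfolded matrix $N=[N(1)\mid\cdots\mid N(T)]$ satisfies $\|N\|^2\le\sum_t\|N(t)\|^2$. By Minkowski's inequality in $L^{r/2}$,
$$(\mathbb E\|N\|^r)^{1/r}\le C\sqrt{rT/n}.\tag{3}$$

The matrix $[UB(1)U^\top\mid\cdots\mid UB(T)U^\top]$ has rank at most $d$. Its difference from the truncation $\hat U\hat\Sigma\hat V^\top/n$ therefore has operator norm at most $2\|N\|$ and rank at most $2d$. Lemma B.1, applied to the transposes, gives $W\in\mathbb O(d)$ such that
$$\epsilon_t:=\|n^{-1/2}\hat Y(t)-UB(t)W\|_F\quad\text{satisfies}\quad\epsilon:=\Big(\sum_t\epsilon_t^2\Big)^{1/2}\le2\sqrt{2d}\,\|N\|.$$
The points $\operatorname{vec}(UB(t)W)$ realize $d_{\rm tr}$. Hence (2) and (3) prove the trace case.

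**Step 2: Shared modes.** Both $n^{-1/2}(\hat Y(t)-\hat Y(s))=n^{-1}(A(t)-A(s))\hat U$ and $U(B(t)-B(s))W$ have operator norm at most one. Therefore $\|\hat M(t,s)-W^\top M(t,s)W\|\le2(\epsilon_t+\epsilon_s)$, and
$$\Big\|\sum_{\mathcal S}\hat M(t,s)-W^\top\mathcal MW\Big\|\le4|\mathcal S|\sum_t\pi_t\epsilon_t\le4|\mathcal S|\sqrt{b/T}\,\epsilon.$$
By (F1), $\|W\hat u_k-u_k\|\le C\bar\omega_k\epsilon/\sqrt T$ for a suitable sign of $u_k$. Consequently
$$\Big(\sum_t\|n^{-1/2}\hat Y(t)\hat u_k-UB(t)u_k\|^2\Big)^{1/2}\le\epsilon+\sqrt T\,\|W\hat u_k-u_k\|\le C\bar\omega_k\epsilon.$$
The points $UB(t)u_k$ realize $d_k$, so (2) and (3) complete the proof. ∎

## C Statistical Recovery by Anchor Calibration

### C.1 Proof strategy

The squared error at any time is at most 4, and $\omega_\rho T/\gamma\ge1$. After enlarging $C$, we may therefore assume that $m$ and $\alpha m^2$ exceed any prescribed constant. We may also discard events of probability $C(1/m+\nu)$. Under either (a) or (b), we have $\tau\ge1$.

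We reveal the data in three stages:

- $\mathcal F_0$ is generated by $X_0,X_1,X_2$ and the blocks $A^{10}(t),A^{20}(t)$.
- $\mathcal F_1$ adds the edges within $\mathcal V_1$.
- $\mathcal F_2$ adds $X_3,X_4,X_5$ and the edges from these three groups to $\mathcal V_1$.

The first proposition says that the pilot has constant correlation with the anchors in every direction. No other accuracy of the pilot is used.

**Proposition C.1 (Weak pilot).** *Let $K=m^{-1}\sum_{j\in\mathcal V_1}x_jf_j^\top$ and $\eta=1/(6\beta)$. Under (a) or (b), $\mathbb P(\sigma_d(K)<\eta)\le C/m$.*

The second says that calibration leaves a bias of order $m^{-1/2}$.

**Proposition C.2 (Calibration).** *There are an event $\mathcal G$, a matrix $W\in\mathbb O(d)$ and a variable $\zeta\ge0$, all $\mathcal F_2$-measurable, with $\mathbb P(\mathcal G^c)\le C(1/m+\nu)$ and $\mathbb E\zeta^2\le C/m$, such that the following holds on $\mathcal G$. We have $\zeta\le1$ and*
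$$\big\|\mathbb E[\hat B_a(t)\mid\mathcal F_2]-W^\top B(t)W\big\|_F\le C\zeta\qquad(a=4,5,\ t\in\mathcal T).$$
*Given $\mathcal F_2$, the $2T$ matrices $N_a(t)=\hat B_a(t)-\mathbb E[\hat B_a(t)\mid\mathcal F_2]$ are independent, and $\mathbb E[\|N_a(t)\|_F^2\mid\mathcal F_2]\le C\nu$.*

We prove these in turn and then pass to the trajectories.

### C.2 Step 1: Proof of Proposition C.1

By Chebyshev's inequality, $\Sigma_0,\Sigma_1,\Sigma_2\succeq I/2$ outside an event of probability $C/m$. Condition on anchors with this property. For each pilot, we exhibit a rank-$d$ matrix $\Theta$ with the column space of $X_1$ such that, with probability at least $1-C/m$,
$$\|\hat\Theta-\Theta\|_F\le\epsilon\,\sigma_d(\Theta),\qquad\epsilon=1/(8\beta).\tag{4}$$

**Why (4) suffices.** Put $U=X_1\Sigma_1^{-1/2}/\sqrt m$ and $\Pi=I-\tilde U\tilde U^\top$. Optimality of the truncated SVD gives $\|\Pi\hat\Theta\|_F\le\|\hat\Theta-\Theta\|_F$. Thus
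$$\sigma_d(\Theta)\|\Pi U\|_F\le\|\Pi\Theta\|_F\le2\epsilon\,\sigma_d(\Theta).$$
The principal angles satisfy $1-\cos\vartheta\le\sin^2\vartheta$, so $\|\tilde U-UO\|_F\le2\sqrt2\,\epsilon$ for some $O\in\mathbb O(d)$.

The rows of $F^*=\sqrt m\,UO/(2\beta)$ lie in the unit ball. Clipping does not increase the distance to them, so the matrix $F$ with rows $f_j^\top$ satisfies $\|F-F^*\|_F\le\sqrt{2m}\,\epsilon/\beta$. Since $\|X_1\|\le\beta\sqrt m$,
$$\Big\|K-\frac{\Sigma_1^{1/2}O}{2\beta}\Big\|\le\sqrt2\,\epsilon,\qquad\sigma_d(K)\ge\frac1{2\sqrt2\,\beta}-\frac{\sqrt2}{8\beta}\ge\eta.$$

**The least squares pilot.** Take $\Theta=[X_1B(1)X_0^\top\mid\cdots\mid X_1B(T)X_0^\top]$, which is feasible by (1). We have $\Theta\Theta^\top=mX_1\big(\sum_tB(t)\Sigma_0B(t)\big)X_1^\top$, so $\sigma_d(\Theta)^2\ge\kappa m^2T/4$.

Let $E(t)=\alpha^{-1}A^{10}(t)-X_1B(t)X_0^\top$. Every feasible array is a sum of $d^2$ arrays $y_iy_j'y_t''$ with $|y_i|,|y_j'|\le\beta$ and $|y_t''|\le1$. By optimality and multilinearity,
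$$\|\hat\Theta-\Theta\|_F^2\le2\langle E,\hat\Theta-\Theta\rangle\le4d^2\beta^2\|E\|_\square.$$
Put $\epsilon_1=\epsilon^2\kappa/(16d^2\beta^2)\le1$. Bernstein's inequality and a union bound over sign vectors give
$$\mathbb P(\|E\|_\square>\epsilon_1m^2T)\le2^{2m+T}\exp(-\epsilon_1^2\alpha m^2T/3).$$
This is at most $e^{-m}$ once $m\alpha T$ and $\alpha m^2$ exceed a suitable constant. Hence (4) holds.

**The convex pilot.** Take
$$\Theta=\mathbb E\,\Xi=X_1\Big(T^{-1}\sum_tB(t)\Sigma_0B(t)\Big)X_2^\top,$$
so that $\sigma_d(\Theta)\ge\kappa m/4$. Its entries are inner products of the vectors $(mT)^{-1/2}(x_i^\top B(t)x_l)_{l\in\mathcal V_0,\,t\in\mathcal T}$, which have norm at most one. Hence $\Theta\in\mathcal C$, and by (F3),
$$\|\hat\Theta-\Theta\|_F^2\le2\langle\Xi-\Theta,\hat\Theta-\Theta\rangle+1\le8\|\Xi-\Theta\|_\square+1.\tag{5}$$

Put $\Delta=m\alpha$. Let $a_l$ and $a_l'$, for $1\le l\le mT$, be the columns of the unfolded blocks $A^{10}$ and $A^{20}$. All their entries are independent, with
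$$\mathbb E\|a_l\|_1\le\Delta,\qquad\mathbb E\|a_l\|_1^2\le\Delta+\Delta^2,$$
and likewise for $a_l'$. Define
$$\Omega=\Big\|\sum_l\big(a_la_l'^\top-\mathbb E\,a_la_l'^\top\big)\Big\|_\square,\qquad\text{so that}\qquad\frac{\|\Xi-\Theta\|_\square}{m^2}=\frac\Omega{mT\Delta^2}.$$
For fixed vectors $v_l$, apply (F4) to the $4^m$ pairs of sign vectors, using $|y^\top v_l|\le\|v_l\|_1$. With Jensen's inequality, this gives
$$\mathbb E\Big\|\sum_lv_l(a_l'-\mathbb Ea_l')^\top\Big\|_\square\le4\Big(m\Delta\sum_l\|v_l\|_1^2\Big)^{1/2}.$$
Split each summand of $\Omega$ as $a_l(a_l'-\mathbb Ea_l')^\top+(a_l-\mathbb Ea_l)(\mathbb Ea_l')^\top$. Apply the last bound to the first part conditionally on $(a_l)$, and to the transpose of the second part. We obtain $\mathbb E\Omega\le8m\Delta\sqrt{T(1+\Delta)}$.

Replacing $a_la_l'^\top$ by zero changes $\Omega$ by at most $\|a_l\|_1\|a_l'\|_1$. By (F5), $\operatorname{Var}\Omega\le mT(\Delta+\Delta^2)^2$. When $\Delta\sqrt T\ge1$, these two bounds give
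$$\mathbb E\frac{\|\Xi-\Theta\|_\square}{m^2}\le8\Big(\frac2{\Delta\sqrt T}\Big)^{1/2},\qquad\operatorname{Var}\frac{\|\Xi-\Theta\|_\square}{m^2}\le\frac{(1+1/\Delta)^2}{mT}\le\frac4m.$$
If $\Delta\sqrt T$ exceeds a suitable constant, Chebyshev's inequality gives $\|\Xi-\Theta\|_\square\le\epsilon^2\kappa^2m^2/256$ with probability at least $1-C/m$. For large $m$, (5) then implies (4). ∎

### C.3 Step 2: Proof of Proposition C.2

**The unknown linear map.** Define the $\mathcal F_1$-measurable matrix $L=T^{-1}\sum_tB(t)KH(t)$. We always have $\|K\|\le\beta$, $\|w_j(t)\|\le\beta^2$ and $\|L\|\le\beta^3$. Since $H(t)$ is symmetric,
$$\mathbb E[\xi_i\mid\mathcal F_1,x_i]=\frac1{mT}\sum_{t,j}H(t)f_jx_j^\top B(t)x_i=L^\top x_i.\tag{6}$$

We next show that $L$ is well conditioned. Given $\mathcal F_0$, the matrix inside the clipping that defines $H(t)$ has total variance at most $2\nu$. Its mean differs from $K^\top B(t)K$ only through the terms $i=j$, by at most $1/m$ in Frobenius norm. As $\|K^\top B(t)K\|_F\le\beta^2$, clipping does not increase the error. Therefore
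$$\mathbb E\big[\|H(t)-K^\top B(t)K\|_F^2\mid\mathcal F_0\big]\le2\nu+m^{-2}\le3\nu.$$
Put $L_0=\big(T^{-1}\sum_tB(t)KK^\top B(t)\big)K$. By Jensen's inequality, $\mathbb E\|L-L_0\|^2\le3\beta^2\nu$. If $\sigma_d(K)\ge\eta$, then Assumption 2.2 gives $\sigma_d(L_0)\ge\kappa\eta^3$. With $\ell=\kappa\eta^3/2\le1$, Proposition C.1 and Markov's inequality yield
$$\mathbb P(\sigma_d(L)<\ell)\le C(1/m+\nu).\tag{7}$$

**Estimating its Gram matrix.** Given $\mathcal F_1$, the triples $(x_i,\xi_i,g_i)$ are i.i.d. Because $A_{ij}(t)^2=A_{ij}(t)$,
$$g_i=\tau^{-2}\sum_{(j,t)\ne(j',t')}A_{ij}(t)A_{ij'}(t')\,w_j(t)w_{j'}(t')^\top.$$
Distinct edges are conditionally independent, so
$$\mathbb E[g_i\mid\mathcal F_1,x_i]=L^\top x_ix_i^\top L-\tau^{-2}\sum_{j,t}P_{ij}(t)^2w_j(t)w_j(t)^\top.$$
The last term has norm at most $\beta^4/(mT)$. Isotropy and (6) now give
$$\big\|\mathbb E[g_i\mid\mathcal F_1]-L^\top L\big\|\le\beta^4/m,\qquad\mathbb E[x_i\xi_i^\top\mid\mathcal F_1]=L.\tag{8}$$

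Let $D_i$ count the edges from $i$ to $\mathcal V_1$ over all times. Given $\mathcal F_1$ and $x_i$, it is stochastically dominated by a binomial variable of mean $\tau\ge1$. Its fourth moment is thus at most $\tau^4+6\tau^3+7\tau^2+\tau\le15\tau^4$. Since $\|\xi_i\|\le\beta^2D_i/\tau$ and $\|g_i\|_F\le\beta^4D_i^2/\tau^2$,
$$\mathbb E\big[\|\xi_i\|^4+\|g_i\|_F^2\mid\mathcal F_1\big]\le C.\tag{9}$$

For $a=3,4,5$, put $K_a=m^{-1}\sum_{i\in\mathcal V_a}x_i\xi_i^\top$ and $s_a=m^{-1}\sum_{i\in\mathcal V_a}\|\xi_i\|^2$. Define
$$\zeta=\|\hat G-L^\top L\|+\sum_{a=3}^5\|K_a-L\|.$$
The quantities $\hat G$, $K_a$ and $s_a$ are conditionally i.i.d. averages. By (8) and (9), $\mathbb E\zeta^2\le C/m$, and $\mathbb P(\max_as_a>C_1)\le C/m$ for a constant $C_1$. Let
$$\mathcal G=\{\sigma_d(L)\ge\ell,\ \ \zeta\le\ell^2/2,\ \ \max\nolimits_as_a\le C_1\}.$$
By (7) and Markov's inequality, $\mathbb P(\mathcal G^c)\le C(1/m+\nu)$.

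**Removing the map.** On $\mathcal G$, both $\hat G$ and $L^\top L$ dominate $\ell^2I/2$. The map $G\mapsto G^{-1/2}$ is Lipschitz on such matrices, as follows from $G^{-1/2}=\pi^{-1}\int_0^\infty s^{-1/2}(G+sI)^{-1}\,ds$. Put
$$W=L(L^\top L)^{-1/2}\in\mathbb O(d),\qquad W_a=K_a\hat G^{-1/2},$$
and set $W=I$ off $\mathcal G$. On $\mathcal G$ we then have $\|W_a-W\|\le C\zeta$.

The edges between $\mathcal V_3$ and $\mathcal V_4\cup\mathcal V_5$ have not yet been revealed. Hence $\mathbb E[\hat B_a(t)\mid\mathcal F_2]=W_3^\top B(t)W_a$, which proves the bias bound. Different pairs $(a,t)$ use disjoint sets of these edges, which proves independence. Each edge has variance at most $\alpha$, so
$$\mathbb E[\|N_a(t)\|_F^2\mid\mathcal F_2]\le\|\hat G^{-1}\|^2s_3s_a\,\nu\le C\nu.\qquad∎$$

### C.4 Proof of Theorem 3.2

Work on $\mathcal G$ and write $\mathbb E_2$ for expectation given $\mathcal F_2$. Replacing every $B(t)$ by $W^\top B(t)W$ preserves $d_\rho$ and the eigengaps, so we may take $W=I$.

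**Cross-products.** Let $\Lambda$ be a fixed symmetric $T\times T$ matrix with absolute row sums $r_t$. Put $y(t)=\operatorname{vec}B(t)$ and $\hat y_a(t)=\operatorname{vec}\hat B_a(t)$. We claim that
$$\mathbb E_2\Big\|\sum_{t,s}\Lambda_{ts}\big(\hat y_4(t)\hat y_5(s)^\top-y(t)y(s)^\top\big)\Big\|_F^2\le C\zeta^2\Big(\sum_tr_t\Big)^2+C\nu\sum_tr_t^2.\tag{10}$$
To prove this, split each $\hat y_a(t)$ into its conditional mean, which is bounded, and its noise. By Proposition C.2:

- The products of two means contribute an error of norm at most $C\zeta\sum_tr_t$.
- Each of the two terms linear in the noise is a sum of independent centered matrices, with second moment at most $C\nu\sum_tr_t^2$.
- The products of two noises are orthogonal in $L^2$ for distinct $(t,s)$. They contribute at most $C\nu^2\sum_{t,s}\Lambda_{ts}^2\le C\nu\sum_tr_t^2$.

This proves (10).

Take $\Lambda$ to be the centering matrix, so $r_t\le2$. Since $\nu/T=1/(m\tau)\le1/m$,
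$$\mathbb E_2\|\hat\Gamma_{\rm tr}-\Gamma_{\rm tr}\|^2\le CT^2(\zeta^2+1/m).\tag{11}$$

**Shared modes.** Next take $\Lambda=\sum_{(t,s)\in\mathcal S}(e_t-e_s)(e_t-e_s)^\top$, so $r_t\le4|\mathcal S|\pi_t$. The difference $\hat{\mathcal M}-\mathcal M$ is a fixed linear image of the matrix in (10). Therefore
$$\mathbb E_2\|\hat{\mathcal M}-\mathcal M\|^2\le C|\mathcal S|^2\Big(\zeta^2+\frac b{m\tau}\Big).$$
Choose the sign of $u_k$ nearest to $\hat u_k$. This choice does not affect $\Gamma_k$ and can be absorbed into $R$. By (F1),
$$\mathbb E_2\|\hat u_k-u_k\|^2\le C\omega_k^2(\zeta^2+1/m).\tag{12}$$
We have $z_k(t)=(u_k^\top\otimes I)z_{\rm tr}(t)$, and similarly for the estimates. As $\|\Gamma_{\rm tr}\|\le T$ and $\|z_{\rm tr}(t)\|\le1$,
$$\|\hat\Gamma_k-\Gamma_k\|\le\|\hat\Gamma_{\rm tr}-\Gamma_{\rm tr}\|+2T\|\hat u_k-u_k\|,$$
$$\|\hat z_{k,4}(t)-z_k(t)\|\le\|\hat z_{{\rm tr},4}(t)-z_{\rm tr}(t)\|+\|\hat u_k-u_k\|.$$
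Proposition C.2 gives $\mathbb E_2\|\hat z_{{\rm tr},4}(t)-z_{\rm tr}(t)\|^2\le C(\zeta^2+\nu)$. With (11) and (12), we obtain in both the trace and mode-wise cases
$$\mathbb E_2\|\hat\Gamma_\rho-\Gamma_\rho\|^2\le C\omega_\rho^2T^2(\zeta^2+1/m),$$
$$\mathbb E_2\|\hat z_{\rho,4}(t)-z_\rho(t)\|^2\le C\nu+C\omega_\rho^2(\zeta^2+1/m).$$

**Trajectories.** By (F1), some $R\in\mathbb O(c)$ satisfies $\|\hat Q_\rho R-Q_\rho\|\le C\|\hat\Gamma_\rho-\Gamma_\rho\|/\gamma$. Since $R\psi_\rho(t)$ lies in the unit ball, clipping does not increase the error. Thus, for every $t$,
$$\|\hat\psi_\rho(t)-R\psi_\rho(t)\|\le\|\hat z_{\rho,4}(t)-z_\rho(t)\|+\|\hat Q_\rho R-Q_\rho\|.$$
Using $T/\gamma\ge1$,
$$\mathbb E_2\|\hat\psi_\rho(t)-R\psi_\rho(t)\|^2\le C\nu+C\frac{\omega_\rho^2T^2}{\gamma^2}(\zeta^2+1/m).$$
Integrate over $\mathcal G$, use $\mathbb E\zeta^2\le C/m$, and add $4\,\mathbb P(\mathcal G^c)$. Since $m\asymp n$, the theorem follows. ∎

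## D Minimax Lower Bounds

We first embed prescribed temporal configurations in the network model. We then use three families of configurations, one for each source of error.

### D.1 Realizing a configuration

**Time patterns.** Put $p=c+2$. Let $\mathcal Q\subset\mathbb R^T$ be the space of $p$-periodic sequences with sum zero. It has an orthogonal basis $q_1,\dots,q_{c+1}$ with $\|q_j\|^2=T$. Write $\|f\|_{\mathcal S}^2=\sum_{(t,s)\in\mathcal S}(f(t)-f(s))^2$. For $f\in\mathcal Q$,
$$\|f\|_\infty^2\le\frac{2p}T\|f\|^2,\qquad\|f\|_{\mathcal S}^2\ge\frac{|\mathcal S|}{2p^3T}\|f\|^2.\tag{13}$$
The first bound holds because there are at least $T/(2p)$ complete periods. For all pairs, the second follows from $\|f\|_{\mathcal S}^2=T\|f\|^2$. For adjacent pairs, the zero sum forces some increment within a period to have size at least $\|f\|_\infty/p\ge\|f\|/(p\sqrt T)$, and this increment recurs in every complete period.

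Put $h_0=(8p^3)^{-1/2}/4$. Call $Z\in\mathbb R^{T\times(c+1)}$ *admissible* if $Z=Z_0+Z_1$, where

- the columns of $Z_0$ lie in $\mathcal Q$, and the eigenvalues of $Z_0^\top Z_0/T$ lie in $[1/4,9]$;
- the columns of $Z_1$ sum to zero, and its rows have norm at most $h_0$.

Let $v(t)^\top$ be the rows of an admissible $Z$, and put $V=\sum_{\mathcal S}(v(t)-v(s))(v(t)-v(s))^\top$. For a unit vector $y$, (13) gives $\|Z_0y\|_{\mathcal S}\ge4h_0\sqrt{|\mathcal S|}$, while $\|Z_1y\|_{\mathcal S}\le2h_0\sqrt{|\mathcal S|}$. Also $\|Zy\|\ge(1/2-h_0)\sqrt T$. Hence
$$\|v(t)\|\le C,\qquad Z^\top Z\succeq\frac T{16}I,\qquad4h_0^2|\mathcal S|\,I\preceq V\preceq C|\mathcal S|\,I.\tag{14}$$

**The network model.** Let $\chi=(1,\tilde\chi)$, where $\tilde\chi$ has $d-1$ independent coordinates. Coordinate $j$ equals $\pm\mu_j^{-1/2}$ with probability $\mu_j/2$ each, and is zero otherwise. We take $\mu_j=1/2$ unless stated otherwise, and always $\mu_j\ge1/4$. Then $\chi$ is isotropic and $\|\chi\|\le2\sqrt d$. Define block diagonal matrices
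$$B(t)=\tfrac12\oplus\theta D(t),\qquad D(t)=\begin{pmatrix}0&v(t)^\top\\v(t)&0\end{pmatrix}\oplus a_0q_1(t)\operatorname{diag}(1,\dots,k-1)\oplus I_{d-c-k-2},$$
omitting empty blocks. In the first block of $D(t)$, call the first coordinate the *hub* and the others the *leaves*. Then
$$\mathcal M=\theta^2\Big(0\oplus\operatorname{tr}V\oplus V\oplus a_0^2\|q_1\|_{\mathcal S}^2\operatorname{diag}(1^2,\dots,(k-1)^2)\oplus0\Big).$$

By (13) and (14), we can fix $a_0=a_0(d)\ge1$ so that $a_0^2\|q_1\|_{\mathcal S}^2\ge\operatorname{tr}V+|\mathcal S|$ for every admissible $Z$. Since $V$ has order at least two, $\operatorname{tr}V-\lambda_1(V)\ge4h_0^2|\mathcal S|$. So the hub is the $k$th mode, and the first $k$ gaps of $\mathcal M$ are at least $4\theta^2h_0^2|\mathcal S|$.

Now fix $\theta=\theta(d)\le1$ so small that $x^\top B(t)x'\in[1/4,3/4]$ on the support of $\chi$. By (14), $T^{-1}\sum_tB(t)^2\succeq\theta^2I/16$. Moreover, $E_\rho=\theta^2ZZ^\top$ for $\rho=k$, and $E_\rho=2\theta^2ZZ^\top$ for the trace.

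Put $g=\gamma/(\theta^2T)$. For small $\varepsilon_0$ we have $g\le1$, and the model satisfies Assumptions 2.1–2.3 whenever the $c$th eigengap of $ZZ^\top/T$ is at least $g$.

**Removing the rotation.** Let $\Phi(Z)$ be the rank-$c$ truncation of $ZZ^\top/T$, and stack the trajectory into $\Psi\in\mathbb R^{T\times c}$. Any estimator $\hat\Psi$ can be clipped rowwise to the unit ball without increasing its loss. After clipping,
$$\|\hat\Psi\hat\Psi^\top-\Psi\Psi^\top\|_F\le2\sqrt T\operatorname{err}(\hat\psi).$$
The matrix $\Psi\Psi^\top$ equals $\theta^2T\Phi(Z)$, or twice this for the trace. So $\mathfrak R$ is at least $\theta^4T/4$ times the minimax squared Frobenius risk for $\Phi(Z)$ over any family of these models.

We use the methods of Le Cam and Assouad [18, Chapter 2]. If two laws are within total variation $1/2$, every test between them has average error probability at least $1/4$. If their targets are at distance $s$, the squared risk is therefore at least $s^2/16$.

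### D.2 Proof of Theorem 3.3

**Step 1: Node sampling.** Let $f_\pm=(\sqrt{1+g}\,q_c\pm q_{c+1})/\sqrt2$. For $0<h\le1/2$ and $s=\pm1$, put
$$Z_s=\big[3q_1,\dots,3q_{c-1},\ \sqrt{1+sh}\,f_+,\ \sqrt{1-sh}\,f_-\big].$$
In the orthonormal basis $(q_j/\sqrt T)$ of $\mathcal Q$, the matrix $Z_sZ_s^\top/T$ is
$$9I_{c-1}\oplus\begin{pmatrix}1+g&sh'\\sh'&1\end{pmatrix},\qquad h'=h\sqrt{1+g}.$$
The eigenvalues $\lambda_\pm$ of the last block lie in $[1/4,3]$ and differ by $\sqrt{g^2+4h'^2}\ge g$. Hence $Z_s$ is admissible and has the required gap. The $(c,c+1)$ entry of $\Phi(Z_s)$ in this basis is $s\lambda_+h'/\sqrt{g^2+4h'^2}$, with $\lambda_+\ge1$. Therefore
$$\|\Phi(Z_{+1})-\Phi(Z_{-1})\|_F\ge\frac{2h}{\sqrt{g^2+4h^2}}\ge\frac2{\sqrt5}\min\{1,h/g\}.$$

In model $s$, give the last two leaves the parameters $\mu=(1+sh)/2$ and $\mu=(1-sh)/2$. The factors $\sqrt{1\pm sh}$ in $Z_s$ then cancel those in the anchor coordinates. So in both models, the edge probabilities are the same function of the signs, in $\{-1,0,1\}$, of the anchor coordinates.

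The two laws of these signs have Kullback–Leibler divergence at most $Ch^2$ per node. By data processing and Pinsker's inequality, the laws of the networks are within total variation $1/2$ when $h=h_1/\sqrt n$, for a small constant $h_1$. Since $h/g=h_1\theta^2T/(\gamma\sqrt n)$,
$$\mathfrak R\ge C^{-1}T\min\Big\{1,\frac{T^2}{\gamma^2n}\Big\}.\tag{15}$$

**Step 2: Edge noise.** Put $T_0=p\lfloor T/(2p)\rfloor\ge T/4$. For $s\in\{\pm1\}^{T_0}$, let $\bar s=(s,-s,0)\in\mathbb R^T$. This vector is orthogonal to every $p$-periodic sequence. For $0<h\le h_0$, the matrix
$$Z_s=\big[3q_1,\dots,3q_{c-1},\ 2q_c+h\bar s,\ q_{c+1}\big]$$
is admissible and has orthogonal columns. The $c$th gap of $Z_sZ_s^\top/T$ is at least 3, and $\Phi(Z_s)q_c=2(2q_c+h\bar s)$. From any estimator $\hat\Phi$ we form $\hat y=\hat\Phi q_c/2-2q_c$, which satisfies
$$\|\hat y-h\bar s\|^2\le\frac T4\|\hat\Phi-\Phi(Z_s)\|_F^2.$$

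Flipping one coordinate of $s$ affects two snapshots and changes each of their edge probabilities by at most $C\alpha h$. All edge probabilities lie in $[\alpha/4,3\alpha/4]$. Even with the anchors revealed, the resulting divergence is thus at most $Cn^2\alpha h^2$.

Take $h=h_2\min\{1,1/(n\sqrt\alpha)\}$ for a small constant $h_2$, so that neighboring models are within total variation $1/2$. Under the uniform prior on $s$, the sign of each of the first $T_0$ coordinates of $\hat y$ is wrong with probability at least $1/4$. Hence $\mathbb E\|\hat y-h\bar s\|^2\ge T_0h^2/4$, and
$$\mathfrak R\ge C^{-1}T\min\Big\{1,\frac1{n^2\alpha}\Big\}.\tag{16}$$
Averaging (15) and (16) proves the first assertion.

**Step 3: Small total degree.** Take $Z=[3q_1,\dots,3q_c,q_{c+1}]$. Both $Z$ and $Z/2$ are admissible with gap at least 2, and $\|\Phi(Z)-\Phi(Z/2)\|_F\ge27/4$. Let $\mathbb P$ be the law of the networks under either model. Let $\mathbb P_0$ make all edges independent with probability $\alpha/2$. We compare these laws by the second moment method, as in [8, 10].

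Let $(\tilde x_i)$ and $(\tilde x_i')$ be two independent samples of size $n$ from $\tilde\chi$. The vectors $y_i=\tilde x_i\otimes\tilde x_i'$ are i.i.d., centered and bounded. Put $a=\alpha^2/\{(\alpha/2)(1-\alpha/2)\}\le4\alpha$. Then
$$\mathbb E_0\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2=\mathbb E\prod_t\prod_{i<j}\Big(1+a\theta^2\,y_i^\top(D(t)\otimes D(t))\,y_j\Big).$$
All factors are positive by the choice of $\theta$. The symmetric matrix $\mathcal D=\sum_tD(t)\otimes D(t)$ has norm at most $CT$, so
$$\sum_{i<j}y_i^\top\mathcal Dy_j\le\frac{\|\mathcal D\|}2\Big(\Big\|\sum_iy_i\Big\|^2+\sum_i\|y_i\|^2\Big)\le CnT\,Y,\qquad Y:=1+\frac1n\Big\|\sum_iy_i\Big\|^2.$$
Hoeffding's inequality, applied coordinatewise, gives a constant $C'=C'(d)$ with $\mathbb Ee^{Y/C'}\le2$ for all $n$. Using $1+x\le e^x$ and Jensen's inequality,
$$\mathbb E_0\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2\le\mathbb E\,e^{Cn\alpha TY}\le2^{CC'n\alpha T}\qquad\text{whenever }CC'n\alpha T\le1.$$
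For $n\alpha T\le\varepsilon_0$ with $\varepsilon_0$ small, this is at most $5/4$. By the Cauchy–Schwarz inequality, each model is then within total variation $1/4$ of $\mathbb P_0$. The two models are thus within $1/2$ of each other, and the two-point bound gives $\mathfrak R\ge C^{-1}T$. Decreasing $\varepsilon_0$ if necessary completes the proof. ∎
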